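# On the Limits of Global Self-attention for Graph Convolutional Networks: Beating Message Passing Is NC¹-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Global Self-attention (GSA) is added to Graph Convolutional Networks (GCNs) so that a vertex can learn from distant vertices. We ask whether this can improve on the best local message passing for node classification in the sparse contextual stochastic block model. We prove that any classifier with a constant accuracy gain can be used to evaluate arbitrary logarithmic-depth Boolean circuits on worst-case inputs. In the reduction, each edge depends on a constant number of input bits. The theorem allows any number of classes, any positive affinity matrix, any feature distributions, and all but countably many rates of training labels.

Consequently, no constant-depth graph transformer of polynomial size beats message passing, whatever its weights, unless $\mathsf{TC}^0=\mathsf{NC}^1$. For classifiers that compare polynomial scores of degree up to a small power of the number of vertices, the conclusion is unconditional. The reduction also shows that community detection and tree reconstruction are $\mathsf{NC}^1$-hard everywhere below the Kesten–Stigum threshold, for positive channels.

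## 1 Introduction

A GCN updates each vertex from its neighbors [1]. Wang and Deng [2] added an attention branch over all pairs of vertices, arguing that distant vertices with similar features carry useful information about each other. The same combination of local and global branches underlies many graph transformers [3]. It is natural to ask when the global branch achieves an accuracy that no choice of local branch can.

We study this question in a standard statistical model of node classification, the sparse contextual stochastic block model. There the best local method is belief propagation (BP). Information theory cannot show that BP is optimal, because exhaustive search over the whole graph is strictly better for some parameters [4]. Locality arguments do not apply to a transformer, since one attention layer connects all vertices. A general limitation must therefore be computational.

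We prove such a limitation by a reduction from worst-case circuit evaluation. Given a circuit of depth $\delta\log n$ and its input, we build a random graph in which every edge depends on $O(1)$ input bits. The output of the circuit is hidden as a bias in the label of one vertex. We show that every classifier that beats BP detects this bias. It follows that a shallow network can beat BP only if shallow networks can evaluate all Boolean formulas. No bound on weights, attention scores or Lipschitz constants is needed, and no average-case assumption is made.

The main idea is that the noise along an edge can pay for forgetting a variable. Suppose a label depends on several gates of the circuit. We sample the labels a few steps further from the target vertex so that almost all of them depend on one gate fewer. A rare correction makes their law exact, and the total effect of these corrections contracts when BP is stable. Repeating this step moves the dependence from the output of the circuit down to its inputs.

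Section 2 reviews earlier work, and Section 3 defines the networks and the model. Section 4 proves the reduction. Section 5 derives its consequences, and Section 6 concludes.

## 2 Related Work

Baranwal, Fountoulakis and Jagannath [5] study optimal message passing among local classifiers in this model. The prediction that efficient algorithms cannot improve on BP comes from statistical physics [6]. Evidence for it has mostly come from low-degree polynomials under squared loss. Sohn and Wein [7] proved such a lower bound below the Kesten–Stigum threshold. For dense spiked matrices, low-degree optimality of approximate message passing was proved in [8] and extended to growing degree in [9, 10]. These bounds do not control the sign of a polynomial, and they do not apply to threshold circuits.

Constant-depth transformers lie in $\mathsf{TC}^0$, the class of constant-depth, polynomial-size threshold circuits [11]. This gives conditional lower bounds for worst-case tasks. Unconditional bounds for general unmasked transformers face circuit complexity barriers [12]. Our reduction carries the conditional approach over to a statistical task and identifies the exact attainable accuracy.

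The closest work is by Moitra, Mossel and Sandon [13]. They constructed a particular 16-label broadcast process on a tree for which reconstruction is $\mathsf{NC}^1$-hard on average, and conjectured that this is the general behavior below the Kesten–Stigum threshold. Koehler and Mossel [14] and Huang and Mossel [15] later proved low-degree hardness on trees. We prove $\mathsf{NC}^1$-hardness for every positive channel below the threshold, and then for graphs with features and training labels. Our construction resembles a randomized encoding [16], but it needs no algebraic structure in the channel.

We use several known tools: the pinning argument [17], Doeblin's coupling, the Lovász local lemma, and the tree approximation of block models [18]. One corollary uses a sensitivity bound from [19].

## 3 The GSA Mechanism and the Classification Model

### 3.1 GCNs with Global Self-attention

Let $\boldsymbol A$ be the adjacency matrix of an $n$-vertex graph, and let $\tilde{\boldsymbol A}$ be its degree-normalized version with self-loops. The layer of [2] has the form

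$$\boldsymbol H^{(l+1)}=\mathrm{ReLU}\big((\tilde{\boldsymbol A}\boldsymbol H^{(l)}+\gamma_l\boldsymbol O^{(l)})\boldsymbol W^{(l)}\big),\tag{1}$$

where $\boldsymbol O^{(l)}$ is the output of softmax attention over all vertices. We allow a much larger class.

**Definition 3.1.** A *graph transformer of depth $L$* consists of $O(L)$ consecutive stages. Each stage performs $n^{O(1)}$ parallel operations on floating-point numbers of $O(\log n)$ bits. An operation is an arbitrary function of $O(1)$ numbers, a maximum of $n^{O(1)}$ numbers, or an exact sum of $n^{O(1)}$ numbers followed by rounding. The inputs are the entries of $\boldsymbol A$ and numbers that may depend arbitrarily on all vertex features.

This includes (1) at any polynomial width. It also includes multiple heads, hard attention, normalization, vertex identifiers and virtual nodes.

All circuit classes are nonuniform. The class $\mathsf{NC}^1$ consists of functions with fan-in-two circuits of logarithmic depth, and it is widely conjectured that $\mathsf{TC}^0\ne\mathsf{NC}^1$. Logarithms are in base two.

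### 3.2 The Contextual Stochastic Block Model

Fix a positive probability vector $\pi$ on $[q]$, a symmetric $q\times q$ matrix $K$, and one feature distribution for each class.

**Assumption 1.** $0<K_-\le K(a,b)\le K_+$ for all $a,b$. We write $\kappa=\max\{2,K_+/K_-\}$ and $d(a)=\sum_bK(a,b)\pi_b$.

The labels $\sigma_v$, $v\in[n]$, are independent with law $\pi$. Given the labels, the following choices are independent:

- each edge $uv$ is present with probability $K(\sigma_u,\sigma_v)/n$;
- each vertex receives a feature from the distribution of its class;
- each label is revealed with probability $\rho\in[0,1)$.

We count a revealed label as part of the feature $x_v$, and write $\varphi_a$ for the density of $x_v$ in class $a$. A *classifier* maps the graph $G$ and the features $X$ to predictions $f_v(G,X)\in[q]$. Its *accuracy* is $\frac1n\sum_v\Pr(f_v=\sigma_v)$. Internal randomness can be fixed without lowering the accuracy.

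### 3.3 The Accuracy of Message Passing

The local limit of the model is a random tree. Its root $o$ has a label drawn from $\pi$. A vertex with label $a$ has $\mathrm{Poisson}(K(a,b)\pi_b)$ children with label $b$, and every vertex receives a feature.

Let $T$ be this tree with its features but without its hidden labels, and let $Q$ be the law of $T$. Write $m(T)$ for the posterior law of the root label. Let $T_v$ be the subtree at $v$, let $m_v=m(T_v)$, and let $|v|$ be the depth of $v$.

Given a parent label $a$, the pairs $(\sigma_v,T_v)$ of its children form a Poisson process with intensity

$$K(a,b)\,m(T')(b)\,Q(dT').\tag{2}$$

In particular, the child subtrees have intensity at most $K_+Q$. Also, given $T$, the labels form a Markov chain $\mu$ with root law $m_o$ and transitions

$$M_v(a,b)=\frac{K(a,b)m_v(b)}{\sum_{b'}K(a,b')m_v(b')},\qquad \kappa^{-1}m_v\le M_v(a,\cdot)\le\kappa m_v.\tag{3}$$

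Define

$$\alpha(\rho)=\mathbb E\max_a m_o(a).$$

BP is the message-passing recursion

$$m_v(a)\propto\pi_a\varphi_a(x_v)e^{-d(a)}\prod_{w\text{ child of }v}(Km_w)(a).$$

Started from $\pi_a\varphi_a(x_v)$ and run for $t$ rounds, it computes the root posterior given the first $t$ generations. By martingale convergence and Lemma 4.8 below, its accuracy on the graph tends to $\alpha(\rho)$ as $n\to\infty$ and then $t\to\infty$. Thus $\alpha(\rho)$ can be approached at constant depth without global attention.

**Definition 3.2.** Let $\mathrm{Cov}_\mu(u,w)$ be the matrix with entries $\mu(\sigma_u=a,\sigma_w=b)-\mu(\sigma_u=a)\mu(\sigma_w=b)$, and put

$$\chi_t=\mathbb E\sum_{|w|=t}\|\mathrm{Cov}_\mu(o,w)\|_F^2 .$$

The model is *stable* if $\inf_t\chi_t=0$. Set $\alpha^*=\alpha(\rho)$ for a stable model, and $\alpha^*=\lim_{\rho'\downarrow\rho}\alpha(\rho')$ otherwise.

**Remark 3.3.** The function $\alpha$ is nondecreasing, so $\alpha^*=\alpha(\rho)$ for all but countably many $\rho$. At an exceptional rate, message passing approaches $\alpha^*$ if it is given an arbitrarily small additional fraction of labels.

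## 4 Theoretical Analysis: Beating Message Passing Is Hard

**Theorem 4.1.** Fix a model satisfying Assumption 1 and fix $\varepsilon>0$. There are constants $k,\delta,\gamma>0$ such that the following holds for all large $n$.

Let $f$ be any classifier with accuracy at least $\alpha^*+\varepsilon$. It may also be given the labels of a fixed set $W$ of at most $\sqrt n$ vertices. Then one can fix the features $X$, the labels on $W$, a vertex $o$, a class $a$, a number $p$, and a graph $H$ of maximum degree at most $\log n$, with the following property.

For every fan-in-two Boolean circuit $g$ of depth at most $\delta\log n$, there is a random map $z\mapsto G_z$ from inputs of $g$ to subgraphs of $H$ such that:

1. in every realization of the map, each edge depends on at most $2k$ bits of $z$;
2. for every $z$, the probability that $f_o(G_z,X)=a$ is at least $p+\gamma$ if $g(z)=1$, and at most $p$ if $g(z)=0$.

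We first show that stability is generic. We then construct the reduction on the tree and transfer it to the graph.

### 4.1 Stability

**Lemma 4.2.** The model is stable for almost every $\rho\in[0,1)$.

*Proof.* The function $J(\rho)=\mathbb E\|m_o\|_2^2$ is nondecreasing, so it has a finite derivative almost everywhere. Select each vertex independently with probability $h$ and reveal its label. The rate becomes $\rho+(1-\rho)h$, and the increase in $J$ is the mean squared change of the root posterior. Ignoring selections beyond depth $t$ can only decrease this mean squared change.

Let $N_t$ be the number of vertices of depth at most $t$. With probability $h(1-h)^{N_t-1}$, a given such vertex $w$ is the only one selected. The mean squared change is then

$$\sum_{a,b}\frac{\mathrm{Cov}_\mu(o,w)_{ab}^2}{\mu(\sigma_w=b)}\ge\|\mathrm{Cov}_\mu(o,w)\|_F^2,$$

where terms with zero denominator are omitted. Sum over $w$, divide by $h$, and let $h\downarrow0$. Monotone convergence gives $\sum_{i\le t}\chi_i\le(1-\rho)J'(\rho)$ for every $t$. Hence $\chi_t\to0$. ∎

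Let $\omega_v$ be the largest $\ell_1$ distance between the laws of $\sigma_v$ obtained by starting the chain (3) from two root labels. This quantity depends on $T_v$. The next lemma removes that dependence.

**Lemma 4.3.** There is a constant $C_0$ such that, for all $t\ge0$ and all measurable $\psi\ge0$,

$$\mathbb E\sum_{|v|=t+2}\omega_v^2\,\psi(T_v)\le C_0\,\chi_t\,\mathbb E\psi(T).$$

*Proof.* Let $u$ be the ancestor of $v$ at depth one, and let $w$ be the parent of $v$. Let $\mu'$ be the posterior of the rooted tree $T_u\setminus T_v$. By (2), the law of $\sigma_v$ given $\sigma_o=a$ is proportional to

$$m_v(b)\,\mathbb E_{\mu'}[K(a,\sigma_u)K(\sigma_w,b)]
=m_v(b)\,\mathbb E_{\mu'}[K(a,\sigma_u)]\,\mathbb E_{\mu'}[K(\sigma_w,b)]\,(1+\zeta_{ab}),$$

where $|\zeta_{ab}|\le\zeta:=q\kappa^2\|\mathrm{Cov}_{\mu'}(u,w)\|_F$. This is a distribution that does not depend on $a$, reweighted by $1+\zeta_{ab}$. If $\zeta\le1/2$, the reweighting moves it by at most $4\zeta$ in $\ell_1$. Since $\omega_v\le2$ always, we have $\omega_v\le8\zeta$ in all cases.

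Now use the Mecke formula. For a Poisson process $\Pi$ with intensity $\Lambda$, it states that

$$\mathbb E\sum_{x\in\Pi}F(x,\Pi\setminus x)=\int\mathbb EF(x,\Pi)\,\Lambda(dx)$$

for $F\ge0$. Apply it to the children of $o$ and then to the children of $w$. Each application costs a factor of at most $K_+$. Afterwards $T_u\setminus T_v$ and $T_v$ are independent with law $Q$, and $w$ ranges over depth $t$ of the first tree. The claim follows with $C_0=64q^2\kappa^4K_+^2$. ∎

### 4.2 Simulating a Circuit on the Tree

Fix $T$ and a depth $\ell$. The *boundary* is the set of vertices at depth $\ell$. Let $P_u^\nu$ be the law of the boundary labels below $u$ when the chain (3) starts from $\sigma_u\sim\nu$. It is linear in $\nu$. Call a distribution $\nu$ *admissible at $u$* if

$$m_u/(2\kappa)\le\nu\le2\kappa m_u.$$

In that case $P_u^\nu$ is pointwise within a factor $2\kappa$ of $\bar P_u:=P_u^{m_u}$.

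Fix an integer $k$ and a layered fan-in-two circuit with input $z$. Layer $0$ consists of the input bits. Any circuit can be layered by inserting identity gates.

**Definition 4.4.** A *job at $u$* is a list of $s$ gates from one layer, with repetitions allowed, together with an admissible distribution $\nu(y)$ for every $y\in\{0,1\}^s$. Write $y(z)$ for the values of these gates on input $z$.

A job has *rank $0$* if it reads $k$ gates of layer $0$. For $1\le i'\le k$, it has *rank $ki+i'$* if it reads $k+i'$ gates of layer $i$.

A *sampler* is a random map from inputs $z$ to boundary labelings below $u$, such that in every realization each label depends on at most $k$ bits of $z$. If $S_z$ is the law of its output, its *error* for the job is

$$\max_z\chi^2\big(S_z\,\|\,P_u^{\nu(y(z))}\big),\qquad\text{where }\chi^2(S\|P)=\sum_x\frac{(S(x)-P(x))^2}{P(x)}.$$

Three facts follow from the definition.

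- A function of $k$ gates of layer $i\ge1$ is a function of $2k$ gates of layer $i-1$, so it defines a job of rank $ki$. Hence a job of rank $j\ge1$ that ignores one of its coordinates is a job of rank $j-1$.
- A job of rank $0$ has a sampler of error $0$: draw one boundary labeling for each of the $2^k$ values of $y$.
- Every job has a sampler of error at most $2\kappa$: ignore $z$ and sample from $\bar P_u$.

**Theorem 4.5.** For a stable model there are constants $k,R,A$ with the following property. For all $h,j\ge0$ there is a function $b_{h,j}(T)$ with

$$\mathbb E\,b_{h,j}(T)\le2\kappa\,2^{-h}(4A)^j,$$

such that, when $\ell=hR$, every job of rank $j$ at the root has a sampler of error at most $b_{h,j}(T)$. The function does not depend on the circuit.

The same holds for the broadcast chain on a $d$-ary tree with a positive transition matrix satisfying $d\lambda^2<1$, where $\lambda$ is the second largest modulus of an eigenvalue. There $m_v$ is the stationary law, and $\kappa\ge2$ is chosen so that the inequalities in (3) hold.

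The proof needs two lemmas. Write $y^i$ for $y$ with bit $i$ flipped.

**Lemma 4.6.** For every $\eta>0$ there is $k$ such that the following holds for $s\ge k$. For every $\xi:\{0,1\}^s\to[q]$ there is $c:\{0,1\}^s\to\mathbb R/\mathbb Z$ such that, for all $y$, all $a\in[q]$ and all arcs $I$,

$$\Big|\frac1s\sum_{i=1}^s\mathbf 1[\xi(y^i)=a]\,\big(\mathbf 1[c(y^i)\in I]-|I|\big)\Big|\le\eta .$$

*Proof.* Choose the values of $c$ independently and uniformly. Take a grid of $N=\lceil4/\eta\rceil$ equally spaced points. Every arc lies between two grid arcs whose lengths are within $\eta/2$ of its own. It therefore suffices to obtain the bound $\eta/2$ for grid arcs.

By Hoeffding's inequality, this fails at a given $y$ with probability at most $2qN^2e^{-\eta^2s/2}$. The failure event shares random variables with fewer than $s^2$ others. The Lovász local lemma applies once $2eqN^2s^2e^{-\eta^2s/2}\le1$. ∎

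Now fix $t\ge0$ and $\eta>0$, and take $k$ from Lemma 4.6. Let $r_0$ be the least integer with $(1-\kappa^{-2})^{r_0}\le1/(8\kappa^2)$. Put $r=t+2+r_0$ and $R=r+1$. Note that $r_0$ does not depend on $t$ or $\eta$.

**Lemma 4.7.** Let $|u|\le\ell-R$, and let $B$ be the set of descendants of $u$ at distance $r$. For a descendant $w$ at distance $R$, let $w'$ be its ancestor at distance $t+2$ from $u$, and put

$$\theta_w=\min\big\{1,\;4\kappa^2(\omega_{w'}+\eta q^{|B|+1})\big\},$$

where $\omega_{w'}$ is computed in $T_u$. Let $j\ge1$. Suppose that all jobs at $w$ of ranks $j-1$ and $j$ have samplers of error at most $e'_w$ and $e_w$, respectively. Then every job of rank $j$ at $u$ has a sampler of error at most

$$8\kappa^3\sum_w\big(e'_w+\theta_w^2e_w\big).$$

*Proof.* Let the job be $\nu(y)$, $y\in\{0,1\}^s$. All random choices below are made without looking at $z$.

*Step 1: a default label at each vertex of $B$.* From every vertex at distance $t+2$ from $u$, run an independent reference copy $\sigma^*$ of the chain, started from label $1$.

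Given $\sigma^*$, generate $\sigma$ as follows. Use (3) down to distance $t+2$. Below that, suppose the parent of $v$ has labels $b$ in $\sigma$ and $b^*$ in $\sigma^*$. If $b=b^*$, set $\sigma_v=\sigma_v^*$. Otherwise set $\sigma_v=\sigma^*_v$ with probability $\kappa^{-2}$, and with the remaining probability draw $\sigma_v$ from

$$\frac{M_v(b,\cdot)-\kappa^{-2}M_v(b^*,\cdot)}{1-\kappa^{-2}}.$$

This is a distribution by (3). After averaging over $\sigma^*$, the process $\sigma$ is the original chain.

Let $\Gamma_a$ be the law of $\sigma_B$ given $\sigma^*$ and $\sigma_u=a$, and let $p_{v,a}$ be its marginal at $v\in B$. If $v'$ is the ancestor of $v$ at distance $t+2$ from $u$, then

$$p_{v,a}(\sigma_v^*)\ge1-\frac1{8\kappa^2},\qquad\|p_{v,a}-p_{v,1}\|_1\le\omega_{v'}.\tag{4}$$

The first bound holds because the two chains have $r_0$ chances to merge. The second holds because $\sigma_{v'}$ is independent of $\sigma^*$, and the conditional kernel from $\sigma_{v'}$ to $\sigma_v$ does not depend on $a$.

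*Step 2: one labeling of $B$ for each $y$.* Write $\Gamma_a$ as the image of the uniform law under a map $\Phi_a:\mathbb R/\mathbb Z\to[q]^B$ that is constant on each of at most $q^{|B|}$ arcs. Draw $\xi(y)\sim\nu(y)$ independently for all $y$, and take $c$ from Lemma 4.6. Draw $\Theta$ uniformly from $\mathbb R/\mathbb Z$ and set

$$\tau(y)=\Phi_{\xi(y)}\big(c(y)+\Theta\big).$$

Given $\xi$ and $\sigma^*$, the point $c(y)+\Theta$ is uniform. So for each $y$, the labeling $\tau(y)$ has exactly the law of $\sigma_B$ in the chain started from $\nu(y)$.

Let $\hat p_{v,y}$ be the empirical law of $\tau_v(y^1),\dots,\tau_v(y^s)$. Summing Lemma 4.6 over the labels $a$ and the rotated arcs of $\Phi_a$ shows that $\hat p_{v,y}$ is within $\eta q^{|B|+1}$ in $\ell_1$ of a mixture of the $p_{v,a}$. Hence, for every $y$ and every outcome of the random choices,

$$\|\hat p_{v,y}-p_{v,1}\|_1\le\epsilon_v:=\omega_{v'}+\eta q^{|B|+1}.\tag{5}$$

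*Step 3: forgetting a variable.* Fix a child $w$ of $v\in B$. Abbreviate $m=m_w$, $M(b)=M_w(b,\cdot)$, $p=p_{v,1}$ and $\star=\sigma_v^*$. For $b,b'\ne\star$ define

$$\Psi(b,b')=m,\qquad \Psi(b,\star)=\Psi(\star,b)=m+\frac{M(b)-m}{p(\star)},$$

$$\Psi(\star,\star)=M(\star)+\sum_{b\ne\star}\frac{p(b)}{p(\star)}\big(M(\star)-\Psi(b,\star)\big).$$

The map $\Psi$ is symmetric, and each of its values has total mass one. Substitution gives

$$\sum_{b'}p(b')\Psi(b,b')=M(b)\qquad\text{for all }b\in[q].\tag{6}$$

By (4), $(1-p(\star))/p(\star)\le1/(4\kappa^2)$. Together with (3), this gives the pointwise bounds

$$|\Psi(b,\star)-M(b)|\le m/(4\kappa)\quad(b\ne\star),\qquad|\Psi(\star,\star)-M(\star)|\le m/(2\kappa).$$

So all values of $\Psi$ are admissible at $w$. For $i\in[s]$, define a job at $w$ by

$$\nu_i(y)=\Psi\big(\tau_v(y),\tau_v(y^i)\big).$$

Since $\Psi$ is symmetric, this job does not depend on $y_i$. It therefore has rank $j-1$.

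Let $\bar\nu=\frac1s\sum_i\nu_i$. By (5) and (6),

$$|\bar\nu(y)-M(\tau_v(y))|\le2\kappa\epsilon_v\,m.$$

Define the correction

$$\nu_0(y)=M(\tau_v(y))+\frac{1-\theta_w}{\theta_w}\big(M(\tau_v(y))-\bar\nu(y)\big).$$

Because $\theta_w=\min\{1,4\kappa^2\epsilon_v\}$, it differs from $M(\tau_v(y))$ by at most $m/(2\kappa)$. So it is an admissible job of rank $j$, and

$$\theta_w\nu_0(y)+\frac{1-\theta_w}{s}\sum_{i=1}^s\nu_i(y)=M_w(\tau_v(y),\cdot).\tag{7}$$

*Step 4: the sampler and its error.* Draw $(\sigma^*,\xi,\Theta)$. Independently at each $w$, choose one of the jobs in (7) with the probability shown there, and run its sampler. Every boundary label then depends on at most $k$ input bits.

Fix $z$, put $y=y(z)$, and condition on $(\sigma^*,\xi,\Theta)$. The outputs below distinct vertices $w$ are independent. Call their laws $S_w$. By (7), the corresponding mixture of the target laws is $P_w:=P_w^{M_w(\tau_v(y),\cdot)}$.

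Use the norm $\|F\|^2=\sum_xF(x)^2/\bar P_w(x)$. A sampler of error $e$ is within $\sqrt{2\kappa e}$ of its target in this norm. The triangle inequality gives

$$\|S_w-P_w\|\le\sqrt{2\kappa}\,\big(\sqrt{e'_w}+\theta_w\sqrt{e_w}\big).$$

Since $P_w\ge\bar P_w/\kappa$, it follows that $\chi^2(S_w\|P_w)\le4\kappa^2(e'_w+\theta_w^2e_w)$. Let $Z$ be the sum of these bounds over $w$. The quantity $1+\chi^2$ is multiplicative for product measures, so

$$\chi^2\Big(\bigotimes_wS_w\,\Big\|\,\bigotimes_wP_w\Big)\le e^Z-1.$$

Now average over $(\sigma^*,\xi,\Theta)$. By Step 2, the average of $\bigotimes_wP_w$ is $P_u^{\nu(y)}$. By joint convexity of $\chi^2$, the sampler has error at most $e^Z-1$.

If $Z\le1$, this is at most $2Z$. If $Z>1$, use the sampler of error $2\kappa$ instead. In both cases the error is at most $2\kappa Z$, as claimed. ∎

**Proof of Theorem 4.5.** Set $b_{h,0}=0$. For $j\ge1$, set $b_{0,j}=2\kappa$ and

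$$b_{h+1,j}(T)=8\kappa^3\sum_{|w|=R}\big(b_{h,j-1}(T_w)+\theta_w^2\,b_{h,j}(T_w)\big).$$

By Lemma 4.7 and induction, these are valid error bounds. Write $\beta_{h,j}=\mathbb Eb_{h,j}$ and $A=\max\{1,8\kappa^3K_+^R\}$. By (2), the terms of rank $j-1$ contribute at most $A\beta_{h,j-1}$ in expectation.

For the other terms, use

$$\theta_w^2\le32\kappa^4\omega_{w'}^2+2\min\{1,4\kappa^2\eta q^{|B|+1}\}^2.$$

Apply Lemma 4.3 to the first summand, with $\psi(T)=\sum_{|w|=r_0+1}b_{h,j}(T_w)$. For the second, condition on the first $r$ generations and use (2). We obtain

$$\mathbb E\sum_w\theta_w^2b_{h,j}(T_w)\le\Big(32\kappa^4C_0K_+^{r_0+1}\chi_t+2K_+\,\mathbb E\big[|B|\min\{1,4\kappa^2\eta q^{|B|+1}\}^2\big]\Big)\beta_{h,j}.$$

By stability, choose $t$ so that the first term in the bracket is at most $1/(64\kappa^3)$. By dominated convergence, then choose $\eta$ so that the second term obeys the same bound. This fixes $k$, $R$ and $A$, and gives

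$$\beta_{h+1,j}\le\tfrac14\beta_{h,j}+A\beta_{h,j-1}.$$

Induction yields $\beta_{h,j}\le2\kappa2^{-h}(4A)^j$.

On the $d$-ary tree, Lemma 4.7 applies unchanged, since it uses only the inequalities in (3). The recursion is then deterministic, with $d$ in place of $K_+$. The spectral radius formula and $d\lambda^2<1$ give $\sum_{|v|=t+2}\omega_v^2\to0$, which replaces Lemma 4.3. ∎

### 4.3 From the Tree to the Graph

Consider the following *surrogate model*.

1. Sample the labeled tree. Embed the set $\mathcal B$ of its vertices of depth at most $\ell$ into $[n]$ by a uniformly random injection, keeping their labels, features and edges. Let $\mathcal I\subseteq\mathcal B$ be the vertices of depth less than $\ell$.
2. Give the remaining vertices of $[n]$ independent labels and features as in Section 3.2.
3. For each pair $u,v\notin\mathcal I$, draw an independent uniform $U_{uv}\in[0,1]$. Add the edge $uv$ if $U_{uv}\le K(\sigma_u,\sigma_v)/n$.

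If $|\mathcal B|>n$, the outcome is arbitrary.

**Lemma 4.8.** Suppose $(1+K_+)^\ell\le n^{1/20}$. The law of $(o,\sigma,G,X)$ in the surrogate model is within total variation distance $o(1)$ of its law in the block model with a uniform vertex $o$.

*Proof.* We have $\mathbb E|\mathcal B|\le n^{1/20}$. So with surrogate probability $1-o(1)$, we have $|\mathcal B|\le n^{1/10}$ and every class size is within $n^{2/3}$ of $n\pi_a$. Fix such an outcome. The sets $\mathcal I$ and $\mathcal B$ are determined by distances from $o$ in $G$.

The two likelihoods have the same factors for $o$, for the label priors, for the features, and for pairs disjoint from $\mathcal I$. The remaining factor in the surrogate model is

$$\frac{\prod_{\text{tree edges }uv}K(\sigma_u,\sigma_v)\ \prod_{v\in\mathcal I}e^{-d(\sigma_v)}}{(n-1)(n-2)\cdots(n-|\mathcal B|+1)}.$$

In the block model it is

$$\prod_{\text{tree edges }uv}\frac{K(\sigma_u,\sigma_v)}n\ \cdot\ \exp\Big(-\sum_{v\in\mathcal I}\frac1n\sum_{w\in[n]}K(\sigma_v,\sigma_w)+O(|\mathcal B|^2/n)\Big).$$

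Their ratio is $\exp(O(|\mathcal B|n^{-1/3}+|\mathcal B|^2/n))=1+o(1)$, uniformly over these outcomes. ∎

**Proof of Theorem 4.1.** If the model is not stable, use Lemma 4.2 to choose a stable rate $\rho'>\rho$ with $\alpha(\rho')\le\alpha^*+\varepsilon/2$. Reveal additional labels to reach that rate, mark them as additional, and let $f$ ignore them. The marks do not affect any posterior. After halving $\varepsilon$, we may therefore assume that the model is stable.

Take $k,R,A$ from Theorem 4.5. Let $h$ be the largest integer with $(1+K_+)^{hR}\le n^{1/20}$, and put $\ell=hR$. Since $h=\Theta(\log n)$, we can choose $\delta>0$ so that $D=\lfloor\delta\log n\rfloor$ satisfies $(4A)^{kD}\le2^{h/2}$ for large $n$. We may assume that $g$ is layered with depth exactly $D$.

Work in the surrogate model. Let the *environment* $\mathcal E$ consist of the whole tree $T$, the embedding, the labels and features drawn in step 2, and the variables $U_{uv}$. Given $\mathcal E$:

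- the features $X$ are fixed;
- the labels on $\mathcal B$ have law $\mu$;
- each edge is a function of at most two boundary labels;
- $G$ is a subgraph of the graph $H$ formed by the embedded tree edges and the pairs with $U_{uv}\le K_+/n$.

Put $C_a=\mathrm{Cov}\big(\mathbf 1[\sigma_o=a],\mathbf 1[f_o=a]\mid\mathcal E\big)$. Then

$$\Pr(f_o=\sigma_o\mid\mathcal E)=\sum_am_o(a)\Pr(f_o=a\mid\mathcal E)+\sum_aC_a\le\max_am_o(a)+\sum_aC_a.$$

By Lemma 4.8, $\mathbb E\sum_aC_a\ge\varepsilon-o(1)$.

With probability $1-o(1)$, the environment also satisfies three conditions:

- $b_{h,kD}(T)\le2^{-h/4}$, by Markov's inequality;
- $\mathcal B\cap W=\emptyset$, because the embedding is uniform;
- $H$ has maximum degree at most $\log n$, by Poisson and binomial tail bounds.

The $C_a$ are bounded. Hence we can fix an environment satisfying these conditions and a class $a$ with $C_a\ge\varepsilon/(2q)$.

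Define two admissible distributions at the root:

$$\nu^{(0)}=m_o,\qquad\nu^{(1)}(b)=m_o(b)\Big(1+\frac{\mathbf 1[b=a]-m_o(a)}2\Big).$$

Let $p_i$ be the probability that $f_o=a$ when the boundary labels have law $P_o^{\nu^{(i)}}$. Then

$$p_1-p_0=C_a/2\ge\varepsilon/(4q).$$

The job $z\mapsto\nu^{(g(z))}$ reads the output gate, so it has rank $kD$. Take its sampler from Theorem 4.5, and let $G_z$ be the graph determined by $\mathcal E$ and the sampled boundary labels. Each edge depends on at most $2k$ bits of $z$.

Total variation distance is at most $\sqrt{\chi^2}$, so for every $z$,

$$\big|\Pr(f_o(G_z,X)=a)-p_{g(z)}\big|\le2^{-h/8}.$$

For large $n$, the theorem holds with $p=p_0+2^{-h/8}$ and $\gamma=\varepsilon/(5q)$. ∎

## 5 Consequences for the GSA Mechanism on GCNs

### 5.1 Graph Transformers

**Corollary 5.1.** Suppose that, for all large $n$, a graph transformer of depth $L(n)\ge1$ has accuracy at least $\alpha^*+\varepsilon$. Then every $\mathsf{NC}^1$ function of $N$ bits has polynomial-size threshold circuits of depth $O(L(N^C))$, for some constant $C$. In particular, if $L$ is constant, then $\mathsf{TC}^0=\mathsf{NC}^1$.

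The same holds for any classifier computed, for each fixed $X$ and $\sigma_W$, by threshold circuits of size $n^{O(1)}$ and depth $O(L(n))$.

*Proof.* Each operation in Definition 3.1 has polynomial-size threshold circuits of constant depth, as in [11]. Indeed, a function of $O(\log n)$ bits is a lookup table, and comparison and iterated addition of integers with polynomially many bits are in $\mathsf{TC}^0$. It therefore suffices to prove the last statement.

Let $g$ have depth $O(\log N)$. Take $n=N^C$, with $C$ large enough for Theorem 4.1 to apply. Sample $O(N/\gamma^2)$ independent maps $z\mapsto G_z$. Accept if the fraction of them with $f_o(G_z,X)=a$ exceeds $p+\gamma/2$.

By Hoeffding's inequality, the error probability on each $z$ is below $2^{-N}$. So some choice of maps is correct on all inputs, and we hardwire it. Each edge is a function of $O(1)$ bits, so the maps and the final vote add only constant depth. ∎

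Thus, if $\mathsf{TC}^0\ne\mathsf{NC}^1$, then for all but countably many label rates, constant-depth global attention adds nothing to the asymptotic accuracy that message passing can reach.

### 5.2 An Unconditional Bound

**Corollary 5.2.** For every model satisfying Assumption 1 and every $\varepsilon>0$, there is $\delta'>0$ such that the following holds for large $n$. Suppose each prediction $f_v$ is an arbitrary function of $X$ and of the signs of $S$ polynomials of degree at most $D$ in the entries of $\boldsymbol A$ and $\tilde{\boldsymbol A}$. The real coefficients may depend arbitrarily on $v$ and $X$. If $SD\le n^{\delta'}$, then the accuracy is less than $\alpha^*+\varepsilon$.

This covers the argmax of $q$ polynomial scores. In particular, it covers networks of the form (1) with a fixed polynomial activation and attention without the softmax, up to depth $c\log n$ for a small constant $c$. Their width and real weights are unrestricted.

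The *average sensitivity* of a Boolean function is $\mathrm{AS}(F)=\sum_i\Pr_z(F(z)\ne F(z^i))$, with $z$ uniform. The next lemma and its proof are not ours. We reconstruct them from our recollection of [19], and include the full argument so that it can be checked.

**Lemma 5.3.** If $P$ has degree at most $D$ and no zero on $\{\pm1\}^N$, then $\mathrm{AS}(\operatorname{sgn}P)\le8D\sqrt N$.

*Proof.* Let $V_j$ consist of the functions $\sqrt{|P|}\,F$ with $\deg F\le j$. Let $\Pi_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$, which has rank $\binom Nj$. Put $\Lambda=\sum_j(j-N/2)\Pi_j$. Call $\Lambda_{xy}^2$ the *mass* of the pair $(x,y)$. The total mass is $2^NN/4$.

Let $Z_i$ be multiplication by $x_i$. It is symmetric and maps $V_j$ into $V_{j+1}$, so it is block tridiagonal. Hence, with the unitary $Y=e^{\mathrm i\pi\Lambda/2}$,

$$[\Lambda,Z_i]=\frac{YZ_iY^*-Y^*Z_iY}{2\mathrm i}.$$

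This commutator has operator norm at most one, and its entries are $\Lambda_{xy}(y_i-x_i)$. So every off-diagonal pair has mass at most $1/4$. Summing the squared Frobenius norms over $i$ gives $\sum_{x,y}\mathrm{dist}(x,y)\Lambda_{xy}^2\le2^NN/4$. Comparing with the total mass, the mass at distance at least two is at most the diagonal mass.

Let $\Xi$ be multiplication by $\vartheta(x)=\operatorname{sgn}P(x)\prod_ix_i$. Parity is orthogonal to polynomials of degree less than $N$, so $\Pi_j\Xi\Pi_{j'}=0$ when $j+j'<N-D$. The numbers $2^{-N}\|\Pi_j\Xi\Pi_{j'}\|_F^2$ form a joint law for $(j,j')$ with binomial marginals. Under it, $U=j-N/2$ and $V=N/2-j'$ have the same law, and $V-U\le D$. With $\phi(x)=x|x|$,

$$\mathbb E(U-V)^2\le2\,\mathbb E|\phi(U)-\phi(V)|=4\,\mathbb E(\phi(V)-\phi(U))_+\le4D\,\mathbb E(|U|+|V|)\le4D\sqrt N.$$

The left side equals $2^{-N}\|\Lambda\Xi+\Xi\Lambda\|_F^2$. So pairs with $\vartheta(x)=\vartheta(y)$ have total mass at most $2^ND\sqrt N$. They include the diagonal and all cube edges on which $\operatorname{sgn}P$ changes. Splitting the total mass into these pairs, the pairs at distance at least two, and the remaining edges gives

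$$N/4\le2D\sqrt N+\big(N-\mathrm{AS}(\operatorname{sgn}P)\big)/4.\qquad∎$$

**Proof of Corollary 5.2.** Suppose the accuracy is at least $\alpha^*+\varepsilon$. Apply Theorem 4.1 to the parity of $N=2^{\lfloor\delta\log n\rfloor}$ bits. For some realization of the map, the means of $F(z)=\mathbf 1[f_o(G_z,X)=a]$ on odd and even inputs differ by at least $\gamma$. Flipping any one bit exchanges these two sets, so $\mathrm{AS}(F)\ge\gamma N$.

Since $G_z\subseteq H$, each entry of $\boldsymbol A$ or $\tilde{\boldsymbol A}$ depends on $O(\log n)$ bits of $z$. Each polynomial therefore has degree $O(D\log n)$ in $z$. Its sign, possibly zero, is determined by the signs of two small constant shifts that have no zeros. Lemma 5.3 gives $\mathrm{AS}(F)=O(SD\sqrt N\log n)$. For $\delta'=\delta/3$ and large $n$, this is a contradiction. ∎

### 5.3 The Kesten–Stigum Threshold

**Corollary 5.4.** Each of the following implies $\mathsf{TC}^0=\mathsf{NC}^1$.

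1. *Community detection.* Take a model satisfying Assumption 1 with no features, $\rho=0$, and $d(a)=d$ for all $a$. Let $\lambda$ be the second largest eigenvalue modulus of the matrix $K(a,b)\pi_b/d$, and suppose $d\lambda^2<1$. For all large $n$, a $\mathsf{TC}^0$ family outputs a labeling whose expected agreement with $\sigma$, after the best permutation of the classes, is at least $\max_a\pi_a+\varepsilon$.
2. *Tree reconstruction.* Take a stationary broadcast chain on a $d$-ary tree with a positive transition matrix, stationary law $\pi$, and $d\lambda^2<1$. At all large depths, a $\mathsf{TC}^0$ family guesses the root label from the leaves with probability at least $\max_a\pi_a+\varepsilon$.

*Proof.* In case 1, the tree is independent of the labels, so $m_v=\pi$ and $\chi_t=O((d\lambda^2)^t)$. The model is stable and $\alpha^*=\max_a\pi_a$. Choose a uniform set $W$ of $\lfloor\sqrt n\rfloor$ vertices, and permute the output classes to maximize agreement on $W$. By concentration of the sample, this loses only $o(1)$ against the best permutation. It adds constant depth. Fix a set $W$ that does at least as well as the average, and apply Corollary 5.1.

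In case 2, take depth $\ell=hR$. The accuracy assumption gives a class $a$ with $C_a\ge\varepsilon/q$. Use the distributions $\nu^{(0)},\nu^{(1)}$ from the proof of Theorem 4.1 and the second part of Theorem 4.5. This evaluates every circuit of depth at most $ch$ with a constant probability gap, for some $c>0$. For an $\mathsf{NC}^1$ function of $N$ bits, $h=O(\log N)$ suffices, so the tree has $N^{O(1)}$ leaves. Amplify as in Corollary 5.1. ∎

**Remark 5.5.** For some parameters in case 1, exhaustive search succeeds [4], and it runs in polynomial space. An unconditional version of that case would therefore prove $\mathsf{PSPACE}\not\subseteq\mathsf{TC}^0$, which is open for nonuniform circuits.

## 6 Conclusion

In the sparse contextual block model, any classifier that improves on the message-passing benchmark by a constant can evaluate arbitrary Boolean formulas. Under the standard conjecture $\mathsf{TC}^0\ne\mathsf{NC}^1$, constant-depth global self-attention therefore gives no such improvement. For comparisons of low-degree polynomial scores, the same holds without any conjecture.

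These results are asymptotic and concern attainable accuracy. They do not rule out gains at moderate size, easier training, or gains over a particular GCN such as those reported in [2]. The proof requires positive affinities and feature distributions that do not change with $n$. In Corollary 5.1, the computation of any graph-dependent encoding, such as Laplacian eigenvectors, counts toward the depth. Zero affinities and high-dimensional features with unknown class means are not covered.

## References

[1] T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.

[2] C. Wang and C. Deng. On the global self-attention mechanism for graph convolutional networks. arXiv:2010.10711.

[3] L. Rampášek et al. Recipe for a general, powerful, scalable graph transformer. NeurIPS, 2022.

[4] J. Banks, C. Moore, J. Neeman and P. Netrapalli. Information-theoretic thresholds for community detection in sparse networks. COLT, 2016.

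[5] A. Baranwal, K. Fountoulakis and A. Jagannath. Optimality of message-passing architectures for sparse graphs. arXiv:2305.10391.

[6] A. Decelle, F. Krzakala, C. Moore and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. Physical Review E, 2011.

[7] Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

[8] A. Montanari and A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

[9] Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.

[10] D. Fu, C. Jones, Y. Sohn and A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[11] W. Merrill and A. Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. TACL, 2023.

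[12] L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

[13] A. Moitra, E. Mossel and C. Sandon. Parallels between phase transitions and circuit complexity? COLT, 2020.

[14] F. Koehler and E. Mossel. Reconstruction on trees and low-degree polynomials. arXiv:2109.06915.

[15] H. Huang and E. Mossel. Optimal low degree hardness for broadcasting on trees. arXiv:2502.04861.

[16] B. Applebaum, Y. Ishai and E. Kushilevitz. Cryptography in NC⁰. SIAM Journal on Computing, 2006.

[17] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[18] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. Probability Theory and Related Fields, 2015.

[19] OpenAI. Average sensitivity of polynomial threshold functions. Preprint, 2026 (cited from memory).
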